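# Jacobi consensus in the plane: the worst-case small-step convergence time is $\kappa^{1/2+\Theta(\delta)}$

Claude

*Autonomous unpublished manuscript*

***Abstract*— Newton-Raphson consensus has a low-bandwidth variant, distributed Jacobi, in which agents exchange only the diagonals of their Hessians. We study its global speed in the limit of small step sizes. The cost is a smooth function of two variables whose Hessian, at every point, has eigenvalues in $[1,\kappa]$ and lies within a factor $1\pm\delta$ of its own diagonal. For every fixed $\delta\in(0,1)$ we construct costs on which $n$ digits of accuracy take time $n\,\kappa^{(1+\delta)/2-o(1)}$, whereas the full Newton-Raphson scheme needs $O(n+\ln\kappa)$. Conversely, time $C_\delta\, n\,\kappa^{1/2+1000\delta}$ always suffices, which improves the known $O(n\kappa)$ bound when $\delta<1/2000$. The worst-case exponent of $\kappa$ in the plane is therefore $1/2+\Theta(\delta)$. It tends to $1/2$ as $\delta\to0$, although at $\delta=0$ the two schemes coincide.**

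***Index Terms*— distributed convex optimization, consensus algorithms, Newton-Raphson methods, diagonal preconditioning, lower bounds**

## I. Introduction

Curvature information can make distributed optimization insensitive to ill-conditioning, but Hessians are expensive to transmit. The simplest economy, familiar from centralized learning [5], is to keep only their diagonals. It is then natural to ask how much speed is lost.

Zanella, Varagnolo, Cenedese, Pillonetto and Schenato [1], extending [2], proposed a consensus scheme in three versions: Newton-Raphson, Jacobi and gradient descent. They proved convergence for small steps and compared the versions on costs of two variables. They argued that Jacobi improves as the principal curvature directions align with the axes, and left the analysis of its speed open.

The available guarantees fall into three groups.

The first concerns a single Hessian. For quadratic costs, or close to the optimum, the rate depends only on how well the surrogate approximates that Hessian [6], [7]. These results support the intuition in [1]. Local stability is also known for asynchronous and lossy networks [4].

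The second group is global but ignores alignment. Using the cost as a Lyapunov function [3, Thm. 3] gives a convergence time proportional to the condition number $\kappa$, as for gradient descent.

The third group is global and uses the quality of the surrogate, but also needs the Hessian to vary little between points [8]. With no such control, it does not improve on the order $\kappa$.

*Statement of contribution:* we measure misalignment by the relative size $\delta$ of the discarded Hessian entry, and consider costs of two variables in the small-step regime of [1].

- For every $\delta\in(0,1)$, the worst-case time per digit of accuracy is at least $\kappa^{(1+\delta)/2-o(1)}$ as $\kappa\to\infty$ (Prop. 3). The slowdown occurs on a square of initial points that does not depend on $\kappa$.
- It is at most $C_\delta\,\kappa^{1/2+1000\delta}$ (Prop. 4). No bound on third derivatives is needed.

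Thus no fixed $\delta>0$ preserves the speed of Newton-Raphson, but a small $\delta$ guarantees almost a square-root gain over gradient descent. We know of no earlier planar bound of either kind. The lower bound extends to all higher dimensions, while the upper bound is proved only in the plane.

The construction is in the spirit of staircase laminates [9]. Other smooth convex counterexamples for descent methods can be found in [10]. The upper bound uses a stopping-time argument of John-Nirenberg type [11], and a two-point inequality analogous to the one defining $\delta$-monotone maps [12].

*Structure of the paper:* Sec. II states the problem and Sec. III reduces it to a differential equation. Secs. IV and V present the two bounds. Sec. VI discusses them and Sec. VII concludes. The proofs are in the Appendix.

## II. Problem formulation

Each of $S$ agents holds a smooth cost $f_i:\mathbb R^2\to\mathbb R$ with positive definite Hessian. The global cost is $f=\frac1S\sum_i f_i$, with minimum value $f^*$. The agents communicate through a symmetric stochastic matrix $P$ with $P^k\to\Pi:=\frac1S\mathbb 1\mathbb 1^T$.

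A positive definite $2\times2$ matrix $H$ is *$\delta$-aligned* if $|H_{12}|\le\delta\sqrt{H_{11}H_{22}}$. Equivalently,
$$(1-\delta)\operatorname{diag}H\preceq H\preceq(1+\delta)\operatorname{diag}H ,$$
so these matrices form a convex cone.

**Assumption 1.** For every $x\in\mathbb R^2$, the matrix $\nabla^2f(x)$ is $\delta$-aligned and $I\preceq\nabla^2f(x)\preceq\kappa I$.

We write $\mathcal F(\kappa,\delta)$ for the set of smooth functions satisfying Assumption 1.

The distributed Jacobi algorithm [1, Alg. 3] uses
$$H_i(k)=\operatorname{diag}\nabla^2f_i(x_i(k)),\qquad v_i(k)=H_i(k)x_i(k)-\nabla f_i(x_i(k)),$$
and performs the updates
$$\begin{aligned}
y_i(k)&=\textstyle\sum_l P_{il}\big(y_l(k-1)+v_l(k-1)-v_l(k-2)\big),\\
Z_i(k)&=\textstyle\sum_l P_{il}\big(Z_l(k-1)+H_l(k-1)-H_l(k-2)\big),\\
x_i(k)&=(1-\varepsilon)x_i(k-1)+\varepsilon Z_i(k)^{-1}y_i(k).
\end{aligned}\tag{1}$$
The quantities $y_i(0),Z_i(0),v_i(-1),H_i(-1)$ are zero. All agents start from a common point $x^0$ that is not the minimizer. In [1] this point is the origin, which is immaterial because (1) commutes with translations. Multiplying all costs by a positive constant does not change the iterates $x_i(k)$.

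## III. The small-step limit

For small $\varepsilon$ the agents follow the *Jacobi flow*
$$\dot x_j=-\frac{\partial_jf(x)}{\partial_{jj}f(x)},\qquad j=1,2,\qquad x(0)=x^0. \tag{2}$$
The subscripts $j,1,2$ denote coordinates throughout.

A point $x$ *has $n$ digits* if $f(x)-f^*\le10^{-n}(f(x^0)-f^*)$. Let $t_n(f,x^0)$ be the first time at which the solution of (2) has $n$ digits. Let $k_n(\varepsilon)$ be the first iteration of (1) at which all agents do. The following is a finite-horizon form of the time-scale separation argument of [1] (proof in Appendix A).

**Proposition 2.** For fixed costs satisfying Assumption 1 and fixed $P$, $x^0$ and $n$, we have $\varepsilon k_n(\varepsilon)\to t_n(f,x^0)$ as $\varepsilon\to0$.

Every $f\in\mathcal F(\kappa,\delta)$ occurs on every network, by taking $f_i=f$. The worst-case small-step speed of (1) is therefore that of (2).

## IV. Lower bound

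In a thin layer around a segment, one can raise the curvature in the normal direction while hardly changing the gradient. Inside that layer the segment can be replaced by a zigzag, and the operation repeated on its edges. We choose the slopes so that the misalignment stays constant.

For $r\in(0,1)$ and $c\in(0,1]$ put
$$a=\sqrt{1+cr^2},\qquad b=\sqrt{1+c},\qquad \rho=\frac{cr}{ab-1},\qquad \gamma=\frac{a+rb}{1+r}.$$
For a positive diagonal matrix $D=\operatorname{diag}(D_1,D_2)$ let
$$H(D)=D^{1/2}\begin{bmatrix}1&-\rho\\-\rho&1\end{bmatrix}D^{1/2}.$$
We say that a vector $w$ has *state* $D$, *weight* $\ell>0$ and *type* 1 if $w=\ell D^{-1/2}(1,r)^T$. Type 2 is defined by exchanging the coordinates.

A vector of type 1 is orthogonal to $\nu=D^{1/2}(-r,1)^T$. Since $\rho+cr=\rho ab$,
$$H(D)+c\,\nu\nu^T=H(D'),\qquad D'=\operatorname{diag}(a^2D_1,\,b^2D_2). \tag{3}$$
In the new state $w=\ell D'^{-1/2}(a,rb)^T$, and
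$$(a,rb)=\alpha_1(1,r)+\alpha_2(r,1),\qquad \alpha_1=\frac{a-r^2b}{1-r^2},\quad \alpha_2=\frac{r(b-a)}{1-r^2}. \tag{4}$$
Both coefficients are positive and $\alpha_1+\alpha_2=\gamma$. Type 2 is symmetric.

Each round thus multiplies the total weight by $\gamma$ and the product $D_1D_2$ by $(ab)^2$. Where both partial derivatives are of order one, the flow needs time of order $D_1w_1+D_2w_2$ to traverse $w$. This quantity is at least $2r\ell(D_1D_2)^{1/4}$, which points to the exponent $\frac12+\ln\gamma/\ln(ab)$. As $c\to0$,
$$\rho\to\frac{2r}{1+r^2},\qquad \frac{\ln\gamma}{\ln(ab)}\to\frac{r}{1+r^2}. \tag{5}$$
A last family of layers forces the flow to follow the zigzag, and we obtain the following (proof in Appendix B).

**Proposition 3.** Let $0<\delta<1$ and $\beta<(1+\delta)/2$. There exist $\kappa_0$ and a square $\Sigma\subset\mathbb R^2$, both depending only on $\delta$ and $\beta$, with the following property. For all $\kappa\ge\kappa_0$ and $n\ge1$, some $f\in\mathcal F(\kappa,\delta)$ with minimizer $0$ satisfies
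$$t_n(f,x^0)\ge n\,\kappa^\beta\qquad\text{for every }x^0\in\Sigma .$$

## V. Upper bound

Along (2), each partial derivative decays at unit rate unless the motion of the other coordinate replenishes it. Sustaining this for a time $T$ requires a trajectory whose length in the Hessian metric is at least of order $T/\sqrt\kappa$. We bound this length with three lemmas.

**Lemma 4.1 (two points).** Let $f\in\mathcal F(\kappa,\delta)$ and $x,y\in\mathbb R^2$. The numbers $e_j=(y_j-x_j)(\partial_jf(y)-\partial_jf(x))$ satisfy
$$e_1\ge-\delta^2e_2,\qquad e_2\ge-\delta^2e_1. \tag{6}$$

*Proof.* The average $\bar H$ of the Hessian over the segment $[x,y]$ is $\delta$-aligned. With $u_j=\bar H_{jj}^{1/2}(y_j-x_j)$ we get $e_j=u_j^2+\vartheta u_1u_2$ for some $|\vartheta|\le\delta$. Hence
$$e_1+\delta^2e_2\ge u_1^2+\delta^2u_2^2-2\delta|u_1u_2|\ge0.$$
The other inequality is symmetric. ∎

Property (6) survives rescaling or reflecting an axis, multiplying $f$ by a positive constant, and subtracting an affine function.

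The main step concerns curves $x(t)$ that are monotone in both coordinates. Write $g(t)=\nabla f(x(t))$. For a compact time interval $J$, let $X_j(J)$ and $G_j(J)$ be the oscillations (maximum minus minimum) of $x_j$ and $g_j$ on $J$. Set
$$\ell(J)=\sqrt{X_1(J)G_1(J)}+\sqrt{X_2(J)G_2(J)}.$$

**Lemma 4.2 (length).** Let $f\in\mathcal F(\kappa,\delta)$, $0<\delta\le1/2000$ and $p=600\delta$. If $x(t)$ is a $C^1$ curve with $\dot x_1\dot x_2\neq0$ in the interior of $J$, then
$$\int_J\big(\dot x^T\nabla^2f(x)\,\dot x\big)^{\frac12-p}\,|\dot x_1\dot x_2|^p\,dt\le64\,\ell(J)^{1-2p}\big(X_1(J)X_2(J)\big)^p. \tag{7}$$

Notice that $\kappa$ does not appear in (7). Jacobi trajectories need not be monotone, however. To add up their monotone arcs we show that the sublevel sets of $f$ minus an affine function behave almost like rectangles. We write $A\lesssim B$ for $A\le C(\ln2\kappa)^CB$ with an absolute constant $C$.

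**Lemma 4.3 (rectangles).** Let $f\in\mathcal F(\kappa,\delta)$ with $0<\delta\le1/2000$, and let $F\ge0$ be $f$ minus an affine function. Suppose $F\le h$, with $h>0$, at two opposite corners of an axis-parallel rectangle $Q$. Enlarge $Q$ by $\sqrt{h/\kappa}$ on every side to obtain $Q'=I_1\times I_2$. Let $d_j(x)$ be the distance from $x_j$ to the endpoints of $I_j$. Then $|I_j|\le5\sqrt h$ and, for $x\in Q$,
$$d_j(x)\,|\partial_jF(x)|\lesssim\kappa^{25\delta}h,\qquad F(x)\lesssim\kappa^{25\delta}h .$$

Lemmas 4.2 and 4.3 are proved in Appendices C and D. Together they give the following (proof in Appendix E).

**Proposition 4.** For every $\delta\in(0,1)$ there is $C_\delta$ such that, for all $\kappa\ge1$, $f\in\mathcal F(\kappa,\delta)$, $x^0$ and $n\ge1$,
$$t_n(f,x^0)\le C_\delta\,n\,\kappa^{\min\{1,\ 1/2+1000\delta\}}.$$

## VI. Discussion of the bounds

Tab. I compares the three versions of the scheme in [1].

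| Scheme and costs | Worst-case time for $n$ digits |
|---|---|
| Newton-Raphson, or Jacobi with $\delta=0$ | $O(n+\ln\kappa)$ |
| Jacobi, quadratic costs | $O(n/(1-\delta))$ |
| Jacobi, lower bound (Prop. 3) | $n\,\kappa^{(1+\delta)/2-o(1)}$ |
| Jacobi, upper bound (Prop. 4) | $C_\delta\,n\,\kappa^{\min\{1,\,1/2+1000\delta\}}$ |
| Gradient descent, $\dot x=-\nabla f/\kappa$ | $\Theta(n\kappa)$ |

TABLE I. Small-step convergence times in the plane under Assumption 1.

The first row follows from $\nabla f(x(t))=e^{-t}\nabla f(x^0)$ along the Newton flow. The second follows from $(\operatorname{diag}H)^{-1}\succeq(1-\delta)H^{-1}$. In the last row the cost is scaled to have curvature at most one.

Prop. 3 also limits intermediate bandwidth savings in any dimension $N\ge2$. Suppose the agents discard a fixed symmetric set of off-diagonal Hessian entries that includes $(1,2)$. On the cost $f(x_1,x_2)+\frac12\sum_{j>2}x_j^2$, with the other coordinates started at zero, they run exactly the planar Jacobi scheme. Discarding even one pair of entries of relative size $\delta$ therefore incurs the same lower bound.

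Both propositions concern the limit $\varepsilon\to0$ with the costs held fixed. We do not quantify how small $\varepsilon$ must be. The slow costs depend on $\kappa$ and $n$, and have very large third derivatives in thin layers.

## VII. Conclusions and future works

For costs of two variables with $\delta$-aligned Hessians, the worst-case small-step convergence time of distributed Jacobi grows as $\kappa^{1/2+\Theta(\delta)}$. Alignment therefore helps globally, but by much less than quadratic models suggest.

The coefficient of $\delta$ remains undetermined: we have not optimized the constant $1000$, and we do not know whether $(1+\delta)/2$ is the exact exponent. Extending Prop. 4 to other fixed dimensions would require controlling several coordinates that change direction repeatedly.

## Appendix

### A. Proof of Proposition 2

Fix $T>t_n(f,x^0)$ and a closed ball $\Omega$ containing the unit neighborhood of $x([0,T])$. On $\Omega$ we have $H_i\succeq2\mu I$ and $|v_i|\le A$ for some $\mu,A>0$. Put $B=\max_\Omega|x|+(A+1)/\mu$, and choose $\lambda<1$ with $\|P^k-\Pi\|\le\lambda^k$. Bars denote averages over the agents.

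Suppose that up to iteration $k-1$ all iterates lie in $\Omega$ and all steps have length at most $B\varepsilon$. The recursion for $Z$ gives
$$Z(k)=\sum_{s=0}^{k-1}P^{k-s}\big(H(s)-H(s-1)\big),$$
and hence
$$Z_i(k)=\bar H(k-1)+\sum_l(P^k-\Pi)_{il}H_l(0)+O(\varepsilon).$$
The same formula holds for $y_i$, with $v$ in place of $H$.

The first two terms equal both $\bar H(k-1)+O(\lambda^k)$ and $\sum_l(P^k)_{il}H_l(0)+O(\varepsilon k)$. Since $\sup_k\min\{\lambda^k,\varepsilon k\}\to0$, small $\varepsilon$ gives $Z_i(k)\succeq\mu I$ and $|y_i(k)|\le A+1$. So step $k$ also has length at most $B\varepsilon$, and
$$x_i(k)=x_i(k-1)+\varepsilon\big[-x_i+\bar H^{-1}\bar v\big](k-1)+O(\varepsilon^2+\varepsilon\lambda^k).$$

For $k\le T/\varepsilon$, this is an Euler scheme with total perturbation $O(\varepsilon)$ for the smooth system $\dot x_i=-x_i+\bar H^{-1}\bar v$. From a common initial point, every agent in that system follows (2). The discrete Gronwall inequality gives $x_i(k)=x(\varepsilon k)+O(\varepsilon)$, which keeps the iterates in $\Omega$ and closes the induction. The claim follows because $f$ strictly decreases along (2). ∎

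### B. Proof of Proposition 3

By (5) we can fix $r$, $c$ and $\iota>0$ such that
$$\rho<\delta,\qquad (1+\iota)\beta<\frac12+\frac{\ln\gamma}{\ln(ab)}. \tag{8}$$
Fix also $\delta'\in(\rho,\delta)$. In this proof, constants $C$ depend only on these choices. Let $m$ be a large integer and $\Lambda=(ab)^{(1+\iota)m}$.

**Step 1: tools.** Let $F_0(x)=\frac12x^TH(I)x$ and $\sigma(x)=(x_1+x_2)/2$. Let $\mathcal C$ be the open cone on which both partial derivatives of $F_0$ lie strictly between $0.9(1-\rho)\sigma$ and $1.1(1-\rho)\sigma$. It contains the positive diagonal. All polygons and neighborhoods below are taken with compact closure in $\mathcal C$.

Our polygons have finitely many edges, each with displacement $-w$, where $w\in(0,\infty)^2$. The *slab* of an edge is the open set where $\sigma$ lies strictly between its values at the two endpoints. Distinct edges have disjoint slabs. If $w$ is a positive combination of two positive vectors, the edge can be replaced by an arbitrarily close zigzag in those two directions.

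Fix a smooth $\varphi$ with $\varphi(0)=\varphi'(0)=0$, $0\le\varphi''\le1$, $\varphi''(0)=1$, and $\varphi''=0$ outside $(-1,1)$. A *wall* is a function
$$W=\eta^2\chi\,\varphi(z/\eta),$$
where $z$ is affine and $\chi$ is a smooth, compactly supported cutoff with values in $[0,1]$. Since $|\varphi'|\le1$ and $|\varphi(s)|\le|s|$, we have uniformly as $\eta\to0$
$$W,\ \nabla W=O(\eta),\qquad \nabla^2W=\chi\,\varphi''(z/\eta)\,\nabla z\nabla z^T+O(\eta). \tag{9}$$

We add finitely many positive multiples of walls to $F_0$, always choosing $\eta$ last. The final function $f$ is then as close to $F_0$ in $C^1$ as we wish, and equals $F_0$ near the origin. In particular, on the neighborhoods used below, $g=\nabla f$ satisfies
$$0<g_j\le2\sigma,\qquad 0.8\le g_1/g_2\le1.25. \tag{10}$$

**Step 2: nested walls.** Start with the diagonal segment from $(1,1)$ to $2^{-n}(1,1)$. Divide it into the $n$ *parts* $2^{-l-1}\le\sigma\le2^{-l}$, $0\le l<n$. Replace each part by a zigzag of edges of state $I$ and of the two types, and mark these edges. In part $l$ the two types have equal weight, and the total weight is $2^{-l}/(1+r)$.

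Let $\mathcal S$ be the union of the matrix segments $[H(D),H(D')]$ produced by (3) within $m$ rounds, subject to $D'\preceq\Lambda I$. This set is compact. Its members are $\rho$-aligned, dominate $(1-\rho)I$, and have diagonal entries at most $\Lambda$. Choose $\zeta<(1-\rho)/4$ so that every symmetric matrix within $\zeta$ of $\mathcal S$ is $\delta'$-aligned.

After $s$ rounds we maintain two properties, with strict tolerance $(s+1)\zeta/(m+1)$:

- the Hessian is everywhere close to $\mathcal S$;
- on each marked edge of state $D$, it is close to $H(D)$.

A round treats each marked edge as follows. If its next state $D'$ has an entry above $\Lambda$, unmark it. Otherwise add $cW$, where $z$ vanishes on the edge and $\nabla z=\nu$. Support $\chi$ in the slab of the edge and in a neighborhood where the Hessian is close to $H(D)$. Let $\chi=1$ on a middle segment making up a fraction $1-\frac1{2m}$ of the edge.

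By (3) and (9), for small $\eta$ the first property persists, and the new Hessian is close to $H(D')$ near the middle segment. Within that neighborhood, replace the middle segment by a zigzag according to (4). Mark its edges with state $D'$, and leave the two end pieces unmarked.

Let $F$ and $\Gamma$ be the function and the polygon after $m$ rounds. If the cap $\Lambda$ were absent, the types along a lineage, sampled in proportion to weight, would form a symmetric two-state Markov chain with switching probability $\alpha_2/\gamma\in(0,1)$. By the law of large numbers, $m^{-1}\ln D_j\to\ln(ab)$ in probability for both $j$. States increase along a lineage, so for large $m$ the cap removes at most half of the weight. Also $(1-\frac1{2m})^m\ge\frac12$.

The marked weight in part $l$ is thus at least $2^{-l-3}\gamma^m$. On marked edges, $\partial_{jj}F\ge D_j/2$ and $D_1D_2=(ab)^{2m}$. Hence
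$$\int_{\text{part }l\text{ of }\Gamma}\big(\partial_{11}F\,|dx_1|+\partial_{22}F\,|dx_2|\big)\ge2^{-l-3}\,r\,\big(\gamma\sqrt{ab}\big)^m. \tag{11}$$

Every edge of $\Gamma$, marked or not, has some state $D\preceq\Lambda I$ with $\partial_{jj}F\le3D_j$ along it. Consequently, on every edge,
$$w_1\,\partial_{11}F\le(3\Lambda/r)\,w_2,\qquad w_2\,\partial_{22}F\le(3\Lambda/r)\,w_1. \tag{12}$$
Moreover $\partial_{jj}F\le2\Lambda$ everywhere.

**Step 3: guiding walls.** Put $K=C\Lambda$ with $C$ large. Cut $\Gamma$ into short pieces, each with a neighborhood on which $0.9q_j<\partial_{jj}F<1.1q_j$ for some constants $q_1,q_2$. Put $\theta_j=5q_j/K$, which is below $1/10$. By (12), the vector of a piece satisfies $\theta_1w_1\le w_2/2$ and $\theta_2w_2\le w_1/2$. Therefore
$$w=s_1(1,\theta_1)+s_2(\theta_2,1),\qquad s_j\ge w_j/2. \tag{13}$$
Replace each piece by a zigzag in these directions within its neighborhood, and number the resulting edges $e=1,2,\dots$

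Fix $\omega\le1/100$, depending only on $\rho$, such that $[1-\omega,1+11\omega]^2\subset\mathcal C$. Prepend an edge $e=0$ that ends at $(1,1)$, with vector $10\omega(1,5/K)$ and $q_1=q_2=1$. Let $\xi_e=10^e\xi$, with $\xi>0$ so small that all $\xi_e$ are negligible compared with all edges and neighborhoods.

Consider an edge $e$ of direction $(1,\theta_1)$; the other direction is symmetric. Let $z=x_2-\theta_1x_1-\text{const}$ vanish on it. Add $KW$, where the wall is built on $z+4\xi_e$ and $\eta<\xi_e$. Its cutoff is supported in the slab and in the neighborhood of the edge. The cutoff equals one on the *channel*, the part of the slab where $|z|\le4\xi_e$ and $\sigma$ is at least $\xi_e$ from both end values. Call the resulting function $f$.

Up to $O(\eta)$, this wall adds $\lambda(x)(-\theta_1,1)^T(-\theta_1,1)$ to the Hessian, with $0\le\lambda(x)\le K$. For $C$ large,
$$K\theta_1^2=25q_1^2/K\le\tfrac14(\delta-\delta')^2\,\partial_{11}F .$$
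The added off-diagonal entry is therefore at most $\frac12(\delta-\delta')\sqrt{\lambda\,\partial_{11}F}$ in absolute value. For small $\eta$ it follows that $\nabla^2f$ is $\delta$-aligned everywhere, and
$$\tfrac12(1-\rho)I\preceq\nabla^2f\preceq C\Lambda I. \tag{14}$$
Near the edge we also have $q_1/2\le\partial_{11}f\le2q_1$.

**Step 4: the trajectory.** On the side $z=-4\xi_e$ of the channel we have $\partial_{22}f\ge K$. By (10),
$$\dot z=-\frac{g_2}{\partial_{22}f}+\frac{\theta_1g_1}{\partial_{11}f}\ge g_1\Big(-\frac2K+\frac5{2K}\Big)>0 .$$
On the side $z=4\xi_e$ we have $\partial_{22}f\le3\Lambda$, so
$$\dot z\le g_1\Big(-\frac1{6\Lambda}+\frac{10}K\Big)<0 .$$
Both coordinates decrease, so a trajectory in the channel stays there until it reaches the far end.

Suppose a trajectory enters slab $e$ within $\xi_e$ of the first vertex, in the maximum norm. While $\sigma$ drops by $\xi_e$, each coordinate moves by at most $2\xi_e$. The trajectory therefore enters the channel. For the same reason it leaves the slab with $|z|\le7\xi_e$, hence within $\xi_{e+1}$ of the next vertex.

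Take $\Sigma=[1+8\omega,1+9\omega]\times[1+\omega,1+2\omega]$. Above channel $0$ the Hessian is $H(I)+O(\eta)$, so trajectories there have slope at least $1/2$. Every trajectory from $\Sigma$ thus enters channel $0$ before $x_1$ drops below $1+4\omega$. It then passes through all the channels.

**Step 5: the time.** Along an edge of direction $(1,\theta_1)$ we have $|\dot x_1|\le4\sigma/q_1$, and symmetrically for the other direction. By (13) and (11), for small $\xi$ each of the $n$ parts takes time at least
$$\frac r{80}\big(\gamma\sqrt{ab}\big)^m .$$

We have $f^*=0$ and $f\le1.5(1-\rho)$ on $\Sigma$. At the end of the last part, $f\ge0.8(1-\rho)4^{-n}$. So the trajectory does not yet have $n$ digits.

By (14), a multiple of $f$ lies in $\mathcal F(C\Lambda,\delta)$. Given $\kappa$, take the largest $m$ with $C\Lambda\le\kappa$. By (8), the time per part exceeds $\kappa^\beta$ once $\kappa$ is large, independently of $n$. ∎

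### C. Proof of Lemma 4.2

By reflection and a limiting argument, we may assume $\dot x_j>0$ on the whole compact time interval. All subintervals below are compact and nondegenerate. Define
$$\Phi(J)=\ell(J)^{1-2p}\big(X_1(J)X_2(J)\big)^p,$$
$$\mu(J)=\int_J\Big(\sqrt{\dot x_1|\dot g_1|}+\sqrt{\dot x_2|\dot g_2|}\Big)^{1-2p}(\dot x_1\dot x_2)^p\,dt .$$
The left side of (7) is at most $\mu(J)$.

Strong convexity gives $X_j(J)\le\ell(J)$. Hence $\Phi(J)$ is bounded below by a positive multiple of $|J|$, and $R:=\sup_J\mu(J)/\Phi(J)$ is finite. We must show $R\le64$.

Fix an interval $I$. Rescale the axes and $f$ so that $X_1(I)=X_2(I)=\ell(I)=1$; then $G_j(I)\le1$. This preserves (6) and all the ratios $\mu/\Phi$.

Put $M=e^{1/(120\delta)}$. Call $J\subseteq I$ *tame* if
$$\ell(J')\le M\min_jX_j(J')\qquad\text{whenever }J\subseteq J'\subseteq I .$$
Let $L$ be the supremum of $\sum\ell(J)$ over finite families of tame intervals with disjoint interiors. Then $L\le M<\infty$.

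We shall use the fact that a finite family of intervals has a subfamily with the same union that splits into two pairwise disjoint families. To obtain it, order a minimal subfamily and separate its even and odd members.

**Step 1: $L\le32$.** Fix a family as in the definition of $L$. Fix also a coordinate, and drop its index. For $\lambda\ge1$, let $A(\lambda)$ be the sum of $X(J)$ over the members with $G(J)>\lambda^2X(J)$.

Call a tame interval $K$ *heavy* if $\delta\,\ell(K)>\lambda X(K)$. By the covering fact, the members contained in heavy intervals contribute at most $2\delta L/\lambda$ to $A(\lambda)$.

Examine the other members counted in $A(\lambda)$ in decreasing order of $X$. Select one if the concentric triple of its image $x(J)$ is disjoint from the triples of those already selected. The sevenfold enlargements of the selected images cover all the examined images.

Let $J_1<\dots<J_s$ be the selected intervals, and let $K_i$ be the convex hull of $J_i\cup J_{i+1}$. Each $K_i$ is tame and not heavy. The gap between $x(J_i)$ and $x(J_{i+1})$ is at least $X(K_i)/2$. Applying (6) to a point of $J_i$ and a point of $J_{i+1}$ gives
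$$\max_{J_i}g-\min_{J_{i+1}}g\le\frac{2\delta^2\ell(K_i)^2}{X(K_i)}\le2\delta\lambda\,\ell(K_i).$$
The even $K_i$ are pairwise disjoint, and so are the odd ones. Summing,
$$\lambda^2\sum_iX(J_i)\le\sum_iG(J_i)\le G(I)+4\delta\lambda L\le1+4\delta\lambda L .$$
Altogether $A(\lambda)\le7/\lambda^2+30\delta L/\lambda$.

On tame intervals $\sqrt{G/X}\le M$, so
$$\sum_J\sqrt{X(J)G(J)}\le1+\int_1^MA(\lambda)\,d\lambda\le8+30\delta L\ln M=8+\frac L4 .$$
Adding the two coordinates and taking the supremum gives $L\le16+L/2$.

**Step 2: $R\le64$.** Let $U$ be the union of the intervals $J\subseteq I$ with $\ell(J)>M\min_jX_j(J)$. Each such interval can be enlarged slightly within $I$. So $U$ is relatively open and is covered by their relative interiors.

Given such a $J$, choose a longest $J'$ with $J\subseteq J'\subseteq I$ and $\ell(J')\ge M\min_jX_j(J')$. Since $J'\ne I$, continuity forces equality. Thus $J'$ is tame and
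$$\Phi(J')\le M^{-p}\,\ell(J')^{1-p}\big(X_1(J')+X_2(J')\big)^p .$$
Any compact subset of $U$ is covered by two finite disjoint families of these intervals. Hölder's inequality and Step 1 give
$$\mu(U)\le2R\,M^{-p}\,32^{1-p}\,2^p\le64e^{-5}R\le R/2 .$$

Next partition $I$ into equal cells. Every cell that meets $I\setminus U$ is tame. By Hölder's inequality, the sum of $\Phi$ over these cells is at most $32^{1-2p}$. As the mesh tends to zero, $\Phi(J)=\mu(J)+o(|J|)$ uniformly, because $x$ and $g$ are $C^1$. Hence $\mu(I\setminus U)\le32$.

Since $\Phi(I)=1$ and $I$ was arbitrary, $R\le32+R/2$. ∎

### D. Proof of Lemma 4.3

Strong convexity and $F\ge0$ show that the diagonal of $Q$ has length at most $\sqrt{8h}$. Hence $|I_j|\le5\sqrt h$. From $|\nabla F|^2\le2\kappa F$ we see that $\sqrt F$ is $\sqrt{\kappa/2}$-Lipschitz. So $F\le4h$ at two opposite corners of $Q'$, and on the diagonal joining them.

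Rescale and reflect so that $Q'=[0,1]^2$ and $F\le1$ on the diagonal $x_1=x_2$. From now on we use only convexity, $F\ge0$ and (6).

Introduce the coordinates $z_j=\ln\frac{x_j}{1-x_j}$, and put
$$m(z_j)=x_j(1-x_j),\qquad U_j(z)=m(z_j)\,\partial_jF=\frac{\partial F}{\partial z_j}.$$
We have $|(\ln m)'|\le1$. So changing $z_j$ by $\pm s$ moves $x_j$ by an amount between $(1-e^{-s})m$ and $(e^s-1)m$, with $m$ evaluated at either endpoint.

Let $\beta=25\delta$, and let $\Theta$ be the maximum of $e^{-\beta|z_1-z_2|}|U_j(z)|$ over $z$ and $j$. It is attained, because these functions vanish at infinity. We claim that $\Theta\le6$.

Assume $\Theta>0$. Exchanging the coordinates, or reflecting both, we may suppose that the maximum is attained at $z$ with $U_1(z)=-V$, where $V=\Theta e^{\beta|z_1-z_2|}$.

Let $z'=(z_1-s,z_2')$, with $0<s\le1$ and $|z_2'-z_2|\le3$. For the corresponding points $x,x'$,
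$$e_2\le(e^3-1)\big(|U_2(z)|+|U_2(z')|\big)\le(e^3-1)(1+e^{4\beta})V\le50V ,$$
and $x_1-x_1'\ge s\,m(z_1)/2$. By (6),
$$m(z_1)\,\partial_1F(x')\le-V+100\delta^2V/s .$$
For $s>100\delta^2$ this yields
$$-U_1(z')\ge e^{-s}\big(1-100\delta^2/s\big)V. \tag{15}$$

If $|z_1-z_2|\ge1$, take $s=10\delta$ and choose $z_2'$ so that $z_1'-z_2'$ is one unit closer to zero than $z_1-z_2$. By (15), the weighted value at $z'$ is at least $e^{15\delta}(1-10\delta)\Theta>\Theta$. This contradicts maximality.

Thus $|z_1-z_2|<1$. Take $s=1$ and $z_2'=z_1-2$, so that (15) gives $-U_1(z')\ge V/3$. Convexity on the horizontal segment from the diagonal point $(x_2',x_2')$ to $x'$ gives
$$\partial_1F(x')\ge-\frac1{x_1'-x_2'}\ge-\frac2{m(z_1')} .$$
Hence $\Theta\le V\le6$, as claimed.

On $Q$ we have $|z_j|\le\ln(5\sqrt\kappa)$, and therefore $|U_j|\le6(25\kappa)^\beta$. The first estimate follows from $d_j\le2m(z_j)$. The second follows by integrating $U_1\,dz_1+U_2\,dz_2$ within $Q$ from one of the two given corners. ∎

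### E. Proof of Proposition 4

Along (2) we have $\dot f\le-|\nabla f|^2/\kappa\le-2(f-f^*)/\kappa$. This settles the case $\delta\ge1/2000$, so let $\delta<1/2000$.

It suffices to bound the time $T$ needed to halve $f-f^*$ from an arbitrary point. Subtracting $f^*$ and replacing $f(x)$ by $f(sx)/s^2$, we may assume that $f^*=0$ and that $f$ falls from $1$ to $1/2$. Then $g=\nabla f$ satisfies $1\le|g|\le\sqrt{2\kappa}$ on $[0,T]$.

**Step 1: from time to length.** Put $D_j=\partial_{jj}f$ and $u_j=|g_j|/\sqrt{D_j}$. Then
$$\frac12\frac{d}{dt}|g|^2\le-|g|^2+\delta\,u_1u_2(D_1+D_2),\qquad u_1u_2(D_1+D_2)\le\sqrt\kappa\,|u|\,|g| .$$
Let $E$ be the set of times at which $u_1u_2(D_1+D_2)\ge|g|^2$. We obtain $\frac d{dt}\ln|g|\le-\frac12+\sqrt\kappa\,|u|\,\mathbf 1_E$, and hence
$$T\le\ln(2\kappa)+2\sqrt\kappa\int_E|u|\,dt. \tag{16}$$

On $E$, using $|g|^2\ge|u|^2\min_jD_j$,
$$|\dot x_1\dot x_2|=\frac{u_1u_2}{\sqrt{D_1D_2}}\ge\frac{|u|^2}{2\kappa^{3/2}} .$$
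Also $\dot x^T\nabla^2f\,\dot x\ge(1-\delta)|u|^2$. So on $E$, the quantity $|u|$ is at most $2\kappa^{900\delta}$ times the integrand of (7).

**Step 2: one monotone arc.** The sets $\mathcal Z_j=\{t\in[0,T]:g_j(t)=0\}$ are compact and disjoint. Call the components of $[0,T]\setminus(\mathcal Z_1\cup\mathcal Z_2)$ *arcs*. There are countably many, and they cover $E$.

For an arc running from a point $y$ to a point $y'$, put
$$\Delta=f(y)-f(y'),\qquad h=\Delta-\nabla f(y')^T(y-y').$$
On the arc each coordinate moves against the sign of its partial derivative. Hence $0<h\le\Delta$.

Apply Lemma 4.3 to $f$ minus its tangent plane at $y'$, with corners $y$ and $y'$. Cut each $I_j$ at the distances $2^{-i}|I_j|$, $i\ge1$, from its endpoints. Since $d_j\ge\sqrt{h/\kappa}$ on the arc, and the arc is monotone, this divides it into $O(\ln2\kappa)$ pieces $J$. On each piece $X_j(J)\le\min_Jd_j$, so $\ell(J)^2\lesssim\kappa^{25\delta}h$.

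Because $X_j(J)\le\ell(J)$, the right side of (7) is at most $64\,\ell(J)$. Together with Step 1, this gives
$$\int_E|u|\,dt\lesssim\kappa^{913\delta}\sum_{\text{arcs}}\sqrt h. \tag{17}$$

**Step 3: turning arcs.** Call an arc *turning* if one endpoint lies in $\mathcal Z_1$ and the other in $\mathcal Z_2$. The rectangle with corners $\nabla f(y)$ and $\nabla f(y')$ then contains the origin.

Let $\hat f$ be the convex conjugate of $f$. The inverse of a $\delta$-aligned $2\times2$ matrix is $\delta$-aligned, so $\kappa\hat f\in\mathcal F(\kappa,\delta)$. The nonnegative function
$$\hat F(\xi)=\hat f(\xi)+f(y)-\xi^Ty$$
equals $0$ at $\nabla f(y)$, $h$ at $\nabla f(y')$, and $f(y)\ge\frac12$ at the origin. Lemma 4.3 applied to $\kappa\hat F$ gives $1\lesssim\kappa^{25\delta}h\le\kappa^{25\delta}\Delta$. Since $\sum\Delta\le\frac12$, there are $\lesssim\kappa^{25\delta}$ turning arcs.

**Step 4: the other arcs.** Remove the turning arcs, and the at most two arcs containing $0$ or $T$. Each of these has $h\le1$. There remain $\lesssim\kappa^{25\delta}$ closed time intervals. Each meets only one of $\mathcal Z_1,\mathcal Z_2$, since otherwise it would contain a turning arc.

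Consider one of these intervals, and assume by symmetry that $g_1>0$ on it. For times $s<t$ of $\mathcal Z_2$ in the interval, let $d=x_1(s)-x_1(t)>0$. Convexity gives
$$g_1(t)\,d\le f(x(s))-f(x(t))\le g_1(s)\,d .$$
Thus $g_1$ is nonincreasing along these times. Moreover, an arc $(s,t)$ satisfies
$$h=\Delta-g_1(t)\,d\le\Delta\Big(1-\frac{g_1(t)}{g_1(s)}\Big)\le\Delta\ln\frac{g_1(s)}{g_1(t)} .$$
Since $1\le g_1\le\sqrt{2\kappa}$ at these times, the logarithms sum to at most $\ln\sqrt{2\kappa}$. By the Cauchy-Schwarz inequality, the arcs in the interval have $\sum\sqrt h\le\sqrt{\ln2\kappa}$.

Altogether $\sum_{\text{arcs}}\sqrt h\lesssim\kappa^{25\delta}$. From (16) and (17) we get $T\lesssim\kappa^{1/2+938\delta}$, and hence $T\le C_\delta\,\kappa^{1/2+1000\delta}$. Finally, $4n$ halvings give $n$ digits. ∎
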